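\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\intd}{\,\mathrm{d}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\jump}[1]{[\![#1]\!]}
\DeclareMathOperator{\dv}{div}

\title{Snapshots of one non-equilibrium steady state\\ determine a generic medium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A steady current through an interacting fluid generates correlations that span the whole sample. We show that these correlations encode the medium through which the fluid flows. The setting is the linearized fluctuating hydrodynamics of a known diffusive fluid in any dimension. The mobility is assumed analytic and not of zero-range type, as for the exclusion and KMP processes. For a generic smooth medium, in the sense of Baire category, the mean and the equal-time covariance of a single boundary-driven steady state in an arbitrarily small window determine the conductivity, the capacity and the shape of the entire sample. The only ambiguities are the unit of time and a change of coordinates outside the window, and the latter is absent for isotropic media in two or more dimensions. Neither time-resolved data nor a variation of the drive is needed. In equilibrium, and for fluids of zero-range type, the conclusion fails for every medium. The proof converts the covariance into a wave equation coupled to an elliptic equation, and shows that generically no front can propagate in this system.
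\end{abstract}

\section{Introduction}

A fluid that carries a steady current is typically correlated over macroscopic distances \cite{Spohn,Dorfman,Bertini}, and its large deviation functional is nonlocal \cite{Derrida}. The fluctuations seen in one part of a sample therefore depend on all the other parts. Pulkkinen \cite{Pulkkinen} proposed to use this dependence in inverse problems. His example was the estimation of a one-dimensional disordered medium from a snapshot of marker particles. In that example the particles are effectively independent, and the correlations come from averaging over the disorder. Once the medium is fixed, such particles show only the mean profile, and only where they are observed. It was left open how far the programme extends to driven diffusive systems whose correlations are produced by interactions.

The basic question is how much these correlations know. Suppose that a sample is kept in one steady state, and that we may photograph a small window in it as often as we like. The photographs carry no time stamps. \emph{Do their statistics determine the medium outside the window?} We prove that for generic smooth media the answer is yes, exactly when the steady state has long-range correlations. The result concerns the Gaussian fluctuation field of a one-component diffusive fluid with analytic mobility, and it holds in every dimension.

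The classical static problem of this kind is Calder\'on's problem of finding a conductivity from boundary measurements \cite{SylvesterUhlmann}. Its smooth anisotropic version with local data has recently been solved in three and more dimensions \cite{OpenAI,Carstea}. There one measures the mean response to infinitely many drives. Even these data cannot reveal the storage capacity of the medium, which does not enter the stationary equation. Passive imaging does without controlled drives, but it uses records resolved in time or frequency \cite{Helin,Mueller,Chen}. Identifiability from a stationary equal-time covariance has been studied for finite-dimensional linear systems \cite{Dettling,Vicente}. Closest in spirit to our result is the fractional Calder\'on problem \cite{Feizmohammadi}, in which a nonlocal static operator, known on an open set, is shown to determine the heat kernel there. That operator is a function of the Laplacian. A non-equilibrium covariance in general does not commute with the diffusion operator, and it contains a noise source that is unknown outside the window.

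Our method is to apply the covariance operator to an auxiliary wave. This produces a solution of an \emph{elliptic} equation in space-time, with the wave as its source. If two media have the same snapshots, then the difference of their waves arrives in the window with a sharp front, and its elliptic companion must vanish ahead of that front too. We show that a small inclusion with an arbitrarily weak interface makes this impossible, and deduce that it is impossible in a generic medium. The step is analogous to the theorem that corners always scatter \cite{Blasten}, although the equations and the proof are different. Once the waves are known to agree, the boundary control method \cite{BelishevKurylev,KKL,KOP} identifies the media.

Section 2 defines the problem, states the theorem and proves it. Section 3 discusses time-dependent estimation and the limits of the result.

\section{Media estimation}

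Let $\Omega\subset\R^d$, $d\ge1$, be a bounded connected open set with smooth boundary. A \emph{medium} is a pair $(\sigma,\nu)$ of smooth fields on $\overline\Omega$. The conductivity $\sigma$ is a symmetric positive definite matrix, and the capacity $\nu>0$ is the density of sites available to the particles. The medium is \emph{isotropic} if $\sigma$ is a scalar.

We describe the fluid by its potential $\phi$, the integral of the diffusivity with respect to the number $\varrho$ of particles per site. The potential ranges over an open interval $J$. The fluid is specified by two known functions on $J$: the smooth filling $\varrho(\phi)$, with $\varrho'>0$, and the \emph{real-analytic} mobility $\chi(\phi)>0$. The equation of fluctuating hydrodynamics is
\begin{equation}\label{FH}
\partial_t\big[\nu\varrho(\phi)\big]=\nabla\cdot(\sigma\nabla\phi)+V^{-1/2}\,\nabla\cdot\big(\sqrt{2\chi(\phi)\sigma}\;\dot{\mathcal W}\big),
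\end{equation}
where $\dot{\mathcal W}$ is white noise and $V$ is the system size. Reservoirs fix the potential on $\partial\Omega$ to a smooth function $f$ with values in $J$. We call $(\Omega,\sigma,\nu,f)$ a \emph{sample}. The exclusion process has $\varrho=\phi$ and $\chi=\phi(1-\phi)$, and the KMP process has $\varrho=\phi$ and $\chi=\phi^2$. For zero-range processes, which include independent particles, $\phi$ is the fugacity and $\chi=\phi$. We say that a fluid is of \emph{zero-range type} if $\chi$ is affine.

From now on $\phi$ denotes the stationary profile, so that $L\phi=0$ and $\phi|_{\partial\Omega}=f$, where $L=-\nabla\cdot\sigma\nabla$. Put
\begin{equation}\label{defs}
m=\nu\varrho'(\phi),\qquad h=\chi''(\phi)\,\nabla\phi\cdot\sigma\nabla\phi,\qquad S=h/m,\qquad A=m^{-1}L .
\end{equation}
With Dirichlet conditions, $A$ is a positive self-adjoint operator in $L^2(\Omega,m\intd x)$. Its principal symbol is $|\xi|_g^2$ for the Riemannian metric $g=m\sigma^{-1}$.

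Linearizing (\ref{FH}) around the profile gives the field $\phi+V^{-1/2}\zeta$, where $\zeta$ is an Ornstein--Uhlenbeck process with drift $-A$. The covariance operator of its noise is
\[
-2m^{-1}\nabla\cdot\chi(\phi)\sigma\nabla=A\chi(\phi)+\chi(\phi)A+S .
\]
The stationary covariance thus has the familiar form \cite{Spohn,Bertini}
\begin{equation}\label{cov}
E\,\zeta(x)\zeta(y)=\frac{\chi(\phi(x))}{m(x)}\,\delta(x-y)+C(x,y).
\end{equation}
Here $C(x,y)$ is the kernel, with respect to $m(y)\intd y$, of the bounded operator
\begin{equation}\label{Lyap}
C=\int_0^\infty \e^{-tA}S\,\e^{-tA}\intd t,\qquad AC+CA=S .
\end{equation}
The last identity holds on the domain of $A$. We take (\ref{defs})--(\ref{Lyap}) as the definition of the model.

A \emph{window} is a nonempty connected open set $\omega\subset\Omega$. The \emph{snapshot data} in $\omega$ are the profile $\phi|_\omega$ and the covariance (\ref{cov}) on $\omega\times\omega$. For the exclusion and KMP processes, raw counts carry the same information, because their mean $\nu\phi$ and local variance $\nu\chi(\phi)$ determine $\nu$ and $\phi$.

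Two operations leave these data unchanged. One is multiplication of $\sigma$ by a constant, which changes the unit of time. The other is transport of the sample by a diffeomorphism $\Phi$ that is the identity on $\omega$, with
\[
\Phi_*\nu=\frac{\nu}{|\det D\Phi|}\circ\Phi^{-1},\qquad
\Phi_*\sigma=\frac{D\Phi\,\sigma\,D\Phi^{T}}{|\det D\Phi|}\circ\Phi^{-1}.
\]
Generically there are no others. Let $\mathcal M$ be one of the following classes of media on $\Omega$, with the topology of $C^\infty(\overline\Omega)$:
\begin{enumerate}
\item[(a)] all media;
\item[(b)] isotropic media, if $d\ge2$;
\item[(c)] media with $\nu=1$, if $d=1$. This is the smooth analogue of the setting in \cite{Pulkkinen}.
\end{enumerate}
Each class is a Baire space. A subset is \emph{residual} if it contains a countable intersection of open dense sets.

\begin{theorem}\label{main}
Fix $\Omega$, a nonconstant drive $f$, and a fluid whose analytic mobility $\chi$ is not affine. There is a residual set $\mathcal G\subset\mathcal M$ with the following property. Let $(\sigma,\nu)\in\mathcal G$ and let $\omega$ be any window. Let $(\tilde\Omega,\tilde\sigma,\tilde\nu,\tilde f)$ be any sample that contains $\omega$, is filled with the same fluid, and has the same snapshot data in $\omega$. Then there are a constant $\kappa>0$ and a diffeomorphism $\Phi$ from the closure of $\Omega$ onto that of $\tilde\Omega$, equal to the identity on $\omega$, such that
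\begin{equation}\label{gauge}
\tilde\sigma=\kappa\,\Phi_*\sigma,\qquad \tilde\nu=\Phi_*\nu,\qquad \tilde f\circ\Phi=f .
\end{equation}
If both media are of type (b), or both are of type (c), then $\tilde\Omega=\Omega$ and $\Phi$ is the identity.
\end{theorem}

The second medium need not be generic, and the media are not assumed to agree in the window.

The hypotheses that $f$ is nonconstant and $\chi$ is not affine are necessary. If either fails, then $h=0$ and $C=0$. For every medium and every window that is not dense in $\Omega$, we can then change $\nu$ outside the window without changing the data. In particular we can change $\int\nu$, which (\ref{gauge}) preserves. In class (c) we can likewise redistribute the resistance on either side of the window.

When both hypotheses hold, the open set $\{h\neq0\}$ is dense in $\Omega$. Indeed, $\nabla\phi$ cannot vanish on an open set, and $\chi''$ has isolated zeros. Here and below, \emph{unique continuation} refers to the following fact \cite[Section 17.2]{Hormander}: a solution of a second order elliptic equation with smooth real principal part and bounded lower order coefficients on a connected set is zero if it vanishes on a nonempty open subset.

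\subsection{The medium inside the window}

By (\ref{Lyap}), the kernel of $C$ satisfies
\begin{equation}\label{kernel}
(A_x+A_y)\,C(x,y)=S(x)\,m(x)^{-1}\delta(x-y).
\end{equation}
For a pseudodifferential operator $P$, the principal symbol of $AP+PA$ is $2|\xi|_g^2$ times that of $P$. Successive approximation therefore gives a classical operator $P$ of order $-2$ such that $AP+PA-S$ is smoothing. Since $A_x+A_y$ is elliptic, $C-P$ has a smooth kernel in $\Omega\times\Omega$. Thus $C$ is pseudodifferential of order $-2$, with principal symbol
\begin{equation}\label{symbol}
\frac{S}{2|\xi|_g^2}=\frac{h}{2\,\xi\cdot\sigma\xi}.
\end{equation}
In particular the two terms in (\ref{cov}) can be separated. The data determine $\phi$ and $m$ on $\omega$, and $C$ on $\omega\times\omega$.

Let $B$ be a ball with $h\ne0$ on $\overline B$. We call the medium \emph{asymmetric} in $B$ if no nonzero vector field $Y$ on $B$ satisfies
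\begin{equation}\label{Killing}
\mathcal L_Y\big(h\sigma^{-1}\big)=0,\qquad \nabla\cdot(mY)=0,\qquad Y\phi=0,
\end{equation}
where $\mathcal L$ is the Lie derivative. For $d=1$ this is automatic, by the last condition.

\begin{lemma}\label{local}
If two samples have the same snapshot data in $B$ and the first is asymmetric in $B$, then $\tilde\sigma=\kappa\sigma$ in $B$ for a constant $\kappa>0$.
\end{lemma}

\begin{proof}
By (\ref{symbol}), $\tilde\sigma=\kappa\sigma$ and $\tilde S=\kappa S$ for a smooth function $\kappa>0$. Let $X$ be the $g$-gradient of $\kappa$, and write $\dv X=m^{-1}\nabla\cdot(mX)$. Then
\[
\tilde A=\kappa A-X=A\kappa+X+\dv X .
\]
Both $A$ and $\tilde A$ annihilate $\phi$, so $X\phi=0$. Equation (\ref{kernel}) is local, so $\tilde AC+C\tilde A=\kappa S$ in $B$. Put $Q=\frac12[A,C]$, so that $AC=S/2+Q$ and $CA=S/2-Q$. We obtain
\[
[\kappa,Q]=[X,C]-C\dv X .
\]
Both sides have order $-2$. Identify covectors with vectors through $g$. By (\ref{symbol}), equality of twice the principal symbols reads
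\[
\frac{XS}{|\xi|_g^2}-\frac{2\,\mathrm dS(\xi)\,\mathrm d\kappa(\xi)}{|\xi|_g^4}
=\frac{XS}{|\xi|_g^2}+\frac{2S\,\mathrm{Hess}_g\kappa(\xi,\xi)}{|\xi|_g^4}-\frac{S\dv X}{|\xi|_g^2}.
\]
For $Y=SX$, this says that $\mathcal L_Yg=(S\dv X)\,g$. Since $Y\phi=0$ and $S=\chi''(\phi)|\mathrm d\phi|_g^2$, it follows that $YS=-S^2\dv X$. Hence $\mathcal L_Y(Sg)=0$ and $\dv Y=XS+S\dv X=0$. As $Sg=h\sigma^{-1}$, the field $Y$ satisfies (\ref{Killing}). Therefore $Y=0$ and $\kappa$ is constant.
\end{proof}

\subsection{Waves from equal-time correlations}

To see beyond the window we introduce an auxiliary time $t$ and the system
\begin{equation}\label{system}
m\,\partial_t^2W+LW=0,\qquad -m\,\partial_t^2w+Lw=hW\qquad\text{in }\R\times B .
\end{equation}
No boundary conditions are imposed on $\partial B$. We call the triple $(\sigma,m,h)$ \emph{rigid} in $B$ if $W=0$ for every distributional solution $W,w\in L^\infty(\R;L^2(B))$ with $W=w=0$ for $t<0$.

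The first equation alone has many such solutions, namely waves that enter $B$ from outside. Rigidity says that none of them has an elliptic companion $w$ that also vanishes for $t<0$. This is not a property of all triples. If $S$ is constant and $U$ is an incoming wave, then $W=\partial_t^2U$ and $w=-SU/2$ solve (\ref{system}).

\begin{lemma}\label{waves}
Suppose that two samples have the same snapshot data in $B$, that $\tilde\sigma=\sigma$ in $B$, and that $(\sigma,m,h)$ is rigid in $B$. Then
\begin{equation}\label{cos}
\cos\big(t\sqrt A\big)\psi=\cos\big(t\sqrt{\tilde A}\big)\psi\quad\text{in }B,\qquad t\in\R,\quad\psi\in C_c^\infty(B).
\end{equation}
\end{lemma}

\begin{proof}
Let $U(t)$ and $\tilde U(t)$ be the two waves in (\ref{cos}), each defined on its own sample. By (\ref{Lyap}),
\[
A\,CU=SU-CAU=SU+\partial_t^2\,CU ,
\]
and the same holds with tildes. The coefficients agree in $B$. Hence $W=U-\tilde U$ and $w=CU-\tilde C\tilde U$ solve (\ref{system}), and they are bounded in $L^2(B)$. For small $|t|$, finite speed of propagation shows that $U(t)$ and $\tilde U(t)$ are equal and supported in $B$. Since $C=\tilde C$ on $B\times B$, both $W$ and $w$ vanish in $B$ for such $t$. We may therefore replace them by zero for $t<0$. Rigidity gives (\ref{cos}) for $t>0$, and both sides are even in $t$.
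\end{proof}

\subsection{Rigidity at a weak interface}

We now construct rigid triples by placing a small inclusion in an analytic medium. Its boundary is taken to be a torus $\T^{d-1}$, so that Fourier series are available. Every ball in $\R^d$ contains an analytically embedded torus of this dimension, obtained by repeated rotation. For $d=1$ it is a point.

\begin{proposition}\label{interface}
Let $\sigma$, $m_0>0$ and $h$ be real-analytic near $\overline B$. Let $\Sigma\subset B$ be an analytically embedded $\T^{d-1}$ on which $h$ has no zeros, and let $s$ be the signed distance to $\Sigma$ in the metric $m_0\sigma^{-1}$. Let $m$ be positive and continuous on $\overline B$, and suppose that near $\Sigma$
\[
m=a(s)\,m_0,\qquad a(s)=1+\eta\,(s\vee0)^K,
\]
where $\eta\neq0$ and $K\ge2$ is even. Then $(\sigma,m,h)$ is rigid in $B$.
\end{proposition}

The idea is that for a short time after the front arrives, $w$ is given on each side of $\Sigma$ by an explicit series in $W$. The two series can match on $\Sigma$ only if $W$ has zero Cauchy data there.

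\begin{proof}
Let $(W,w)$ be as in the definition of rigidity. After convolution in $t$ with a smooth kernel compactly supported in $t>0$, we may assume that all time derivatives are bounded in $L^2(B)$.

Use the analytic normal coordinates $(s,z)\in(-s_0,s_0)\times\T^{d-1}$, and let a prime denote $\partial_s$. Write $m_0\intd x=\mu\intd s\intd z$, and multiply $W$ and $w$ by $\sqrt\mu$. The system becomes
\begin{equation}\label{normal}
W''=(b+a\partial_t^2)W,\qquad w''=(b-a\partial_t^2)w-S_0W,\qquad S_0=h/m_0 .
\end{equation}
Here $b=b(s,z,\partial_z)$ is a tangential operator of order at most two with analytic coefficients, and $b-\partial_s^2$ has positive principal symbol. The function $a$ does not depend on $t$ or $z$. Elliptic regularity and difference quotients therefore put all $(t,z)$-derivatives of $W$ and $w$ in $H^2_{\rm loc}$. So both functions are $C^1$ across $s=0$ and, by (\ref{normal}), smooth up to $s=0$ from each side. We write $a_+=1+\eta s^K$ and $a_-=1$.

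\medskip\noindent\emph{Step 1: the front.}
Suppose that $W=W'=0$ on $\Sigma$ for $t<T$, where $0\le T<\infty$. If $\Lambda>T/s_0$ and $\Lambda^2>\sup a$, then
\begin{equation}\label{front}
W=w=0\qquad\text{where }t+\Lambda|s|<T .
\end{equation}
To see this, note that for $t<T$ the function $W1_{s>0}$ solves the wave equation with the analytic coefficient $a_+$. If its support met $\{t+\Lambda s<T\}$, then $t+\Lambda s$ would attain a minimum on the support, at a point with $t<T$ and $0\le s<s_0$. The level surface through this point is non-characteristic, which contradicts Holmgren's theorem \cite[Theorem 8.6.5]{Hormander}. The side $s<0$ is treated in the same way. On either side of $\Sigma$, the function $w$ now solves a homogeneous elliptic equation with analytic coefficients in the region (\ref{front}). It is analytic there and zero for $t<0$, so it vanishes.

If the Cauchy data of $W$ vanish for all times, then (\ref{front}) with $\Lambda=2T/s_0$ and $T\to\infty$ gives $W=0$ for $|s|<s_0/4$. In the original variables, the Laplace transform of $W$ solves $(L+\tau^2m)\hat W=0$ in $B$ for every $\tau>0$. Unique continuation then gives $W=0$.

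Otherwise let $T$ be the largest time up to which the Cauchy data vanish, and fix $\Lambda$ as above. For small $\varepsilon>0$, move the origin of time to $T-\Lambda\varepsilon$. Then $W=w=0$ for $t<0$ and $|s|<\varepsilon$. We shall show that the Cauchy data vanish for $t<t_1:=2\Lambda\varepsilon$, which contradicts the choice of $T$. Below, $c$ denotes constants that may depend on the coefficients and on $\Lambda$, but not on $\varepsilon$ or on the indices. We write $IF(t)=\int_0^tF(t')\intd t'$.

\medskip\noindent\emph{Step 2: a formal solution on each side.}
Let $a$ stand for $a_+$ or $a_-$. We look for a solution of the second equation in (\ref{normal}) of the form
\begin{equation}\label{series}
\Psi W=\alpha W+\beta W',\qquad \alpha=\sum_{n\ge0}\alpha_nI^{2n+2},\qquad\beta=\sum_{n\ge0}\beta_nI^{2n+2},
\end{equation}
where $\alpha_n$ and $\beta_n$ are tangential differential operators. With $G=b+a\partial_t^2$, the first equation in (\ref{normal}) gives
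\begin{align}
(\Psi W)'&=(\alpha'+\beta G)W+(\alpha+\beta')W',\label{first}\\
(\Psi W)''&=(\alpha''+2\beta'G+\beta G'+\alpha G)W+(2\alpha'+\beta''+\beta G)W'.\nonumber
\end{align}
Comparing powers of $I$, we see that (\ref{series}) is a formal solution if $\alpha_0=-S_0/(2a)$, $\beta_0=0$ and
\begin{equation}\label{rec}
\begin{aligned}
2a\beta_{n+1}&=[b,\beta_n]-2\alpha_n'-\beta_n'',\\
2a\alpha_{n+1}&=[b,\alpha_n]-\alpha_n''-2\beta_n'b-\beta_nb'-2a\beta_{n+1}'-a'\beta_{n+1}.
\end{aligned}
\end{equation}
A commutator with $b$ raises the order by at most one. By induction, $\alpha_n$ has order at most $n$ and $\beta_n$ has order at most $n-1$.

Let $D_r$ be the complex neighbourhood $\{|s|<r,\ |\mathrm{Im}\,z_i|<r\}$. Choose $r_0\le1$ so that $a$, $1/a$, $S_0$ and the coefficients of $b$ are bounded and holomorphic in $D_{3r_0}$. We claim that for $n\ge1$,
\begin{equation}\label{coef}
\text{the coefficients of $\partial_z^\gamma$ in $\alpha_n$ and $\beta_n$ are bounded by $c^nn^{2n-|\gamma|}$ in $D_{3r_0/2}$.}
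\end{equation}
Fix $n$ and put $N=4n/r_0$. For $P=\sum p_\gamma\partial_z^\gamma$ of order at most $n$ and $r\le2r_0$, let
\[
|P|_r=\sum_\gamma N^{|\gamma|}\sup_{D_r}|p_\gamma| .
\]
Cauchy's inequalities give $|P'|_{r-1/N}\le N|P|_r$ and $|P''|_{r-1/N}+|bP|_{r-1/N}\le cN^2|P|_r$. They also give $|Pb|_r+|Pb'|_r\le cN^2|P|_r$, by Leibniz's rule and the bound
\begin{equation}\label{Leibniz}
\sum_{\delta\le\gamma}\binom\gamma\delta\frac{\delta!}{(r_0N)^{|\delta|}}\le\sum_\delta\Big(\frac{|\gamma|}{r_0N}\Big)^{|\delta|}\le2^d\qquad\text{for }|\gamma|\le r_0N/2 .
\end{equation}
Induction in (\ref{rec}) now yields $|\alpha_j|_r+N|\beta_j|_r\le c^{j+1}N^{2j}$ for $r=2r_0-2j/N$ and $j\le n$. The case $j=n$ is (\ref{coef}). After increasing $c$, the same bound holds in $D_{r_0}$ for $\alpha_n'$, $\beta_n'$ and $\beta_nb$.

\medskip\noindent\emph{Step 3: convergence.}
Integration in time gains tangential derivatives of $W$, even across the interface. Precisely, for $\varepsilon\le\min(r_0,s_0/2)$, $0\le t\le t_1$, $n\ge1$ and $|\gamma|\le2n$,
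\begin{equation}\label{gain}
\big\|\partial_z^\gamma I^{2n}W(t)\big\|_{\varepsilon/2}\le c_W\,c^n(\varepsilon/n)^{2n-|\gamma|}.
\end{equation}
Here $\|\cdot\|_r$ is the $L^2$ norm on $\{|s|<r\}$, and $c_W$ may depend on $W$ and $\varepsilon$. We prove this by the nested domain argument used for elliptic iterates \cite{Kotake}.

Put $N=4n/\varepsilon$ and $F_j=I^{2j}W(t)$, so that $(\partial_s^2-b)F_j=aF_{j-1}$ with the original $a$. For $p\le2n$ define
\[
M_p=\max\big\{N^{2j-|\gamma|}\|\partial_z^\gamma F_j\|_{\varepsilon-p/N}\;:\;|\gamma|\le p,\ p/2\le j\le n\big\}.
\]
Since $(Nt_1)^{2j}/(2j)!\le \e^{Nt_1}=\e^{8\Lambda n}$, we have $M_0,M_1\le c_Wc^n$. The interior elliptic estimate on the scale $1/N$ reads
\[
N^{-|\delta|}\|\partial_z^\delta F\|_{r-1/N}\le c\big(N^{-2}\|(\partial_s^2-b)F\|_r+\|F\|_r\big),\qquad|\delta|\le2 .
\]
Apply it to $F=\partial_z^\gamma F_j$ with $|\gamma|\le p$, $j\ge p/2+1$ and $r=\varepsilon-(p+1)/N$. We have
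\[
(\partial_s^2-b)F=a\,\partial_z^\gamma F_{j-1}+[\partial_z^\gamma,b]F_j .
\]
The commutator contains at most $p+1$ derivatives, and its coefficients are summed by (\ref{Leibniz}). The result is $M_{p+2}\le c(M_p+M_{p+1})$. Hence $M_{2n}\le c_Wc^n$, which is (\ref{gain}).

Every time derivative of $W$ satisfies (\ref{gain}) with the same $c$. On each side of $\Sigma$, derivatives in $s$ are then controlled by (\ref{normal}) and interpolation. Now combine (\ref{coef}) and (\ref{gain}), and recall that only $|\gamma|\le n$ occurs in the $n$th term of (\ref{series}). The powers $n^{2n-|\gamma|}$ cancel. Any fixed Sobolev norm of that term on $[0,t_1]\times\{0\le\pm s\le\varepsilon/2\}$ is therefore at most $(c\varepsilon)^n$ times a polynomial in $n$, where only the polynomial depends on the norm, on $W$ and on $\varepsilon$.

For small $\varepsilon$, the two series $\Psi_\pm W$ thus converge with all derivatives up to $s=0$. The difference $v=w-\Psi_\pm W$ solves the analytic elliptic equation $v''+a_\pm\partial_t^2v-bv=0$, and it vanishes for $t<0$. Consequently
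\begin{equation}\label{match}
w=\Psi_\pm W\qquad\text{for }t<t_1,\quad 0\le\pm s<\varepsilon/2 .
\end{equation}

\medskip\noindent\emph{Step 4: matching at the interface.}
Let $\jump{P}$ denote the difference at $s=0$ between the operators $P$ built from $a_+$ and from $a_-$. The functions $w$, $w'$, $W$ and $W'$ are continuous across $\Sigma$. By (\ref{first}) and (\ref{match}),
\begin{equation}\label{jumps}
\jump\alpha W+\jump\beta W'=0,\qquad
\jump{\alpha'+\beta b+\beta\partial_t^2}W+\jump{\alpha+\beta'}W'=0
\end{equation}
on $\Sigma$ for $t<t_1$.

Give weight two to $b$ and weight one to each $s$-derivative. By (\ref{rec}), $\alpha_n$ is a linear combination of products of $1/a$, $a$, $S_0$, $b$ and their $s$-derivatives, each product having weight $2n$. The same holds for $\beta_n$ with weight $2n-1$. A product of weight $p$ with $l$ factors of type $b$ has order at most $2l$ and contains $p-2l$ derivatives in $s$. It has no jump unless $p-2l\ge K$. Hence the jump of an expression of weight $p$ vanishes if $p<K$, and has order at most $p-K$ otherwise.

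Write $K=2k$. The only expressions of weight $K$ in (\ref{jumps}) are $\alpha_k$ and $\alpha_k+\beta_k'$. In their jumps we may discard all products that contain $b$ or have derivatives on two or more factors. Modulo such products,
\[
\alpha_n\equiv x_na^{-n}\partial_s^{2n}\alpha_0,\qquad \beta_n\equiv y_na^{-n}\partial_s^{2n-1}\alpha_0,
\]
where $x_0=1$ and $y_0=0$. The recursion (\ref{rec}) gives $2y_{n+1}=-2x_n-y_n$ and $2x_{n+1}=-x_n-2y_{n+1}$. Equivalently,
\[
x_{n+1}=\tfrac12(x_n+y_n),\qquad x_{n+1}+y_{n+1}=-\tfrac12x_n ,
\]
so $|x_n|=|x_n+y_n|=2^{-n}$. Since $\jump{\partial_s^K\alpha_0}=\eta K!\,S_0/2$, both $\jump{\alpha_k}$ and $\jump{\alpha_k+\beta_k'}$ are nonzero constant multiples of $S_0|_\Sigma$. They are analytic functions without zeros.

Apply $\partial_t^{K+2}$ to the first relation in (\ref{jumps}) and $\partial_t^{K+1}$ to the second, and put $Z=(W,IW')|_\Sigma$. Every expression of weight $p$ then acts on $I^{p-K}$ of a component of $Z$. Dividing by the two leading coefficients gives
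\begin{equation}\label{Volterra}
Z=\sum_{j\ge1}\ \sum_{|\gamma|\le j}R_{j\gamma}(z)\,\partial_z^\gamma I^jZ,\qquad 0\le t<t_1 .
\end{equation}
The terms with index $j$ come from indices $n$ with $|2n-K-j|\le1$. By Step 2, the matrices $R_{j\gamma}$ are holomorphic in a fixed complex strip, where they are bounded by $c^jj^{\,j-|\gamma|}\le(c\e)^j(j-|\gamma|)!$.

Finally we use a norm with a time-dependent exponential weight, as in Ovsyannikov's approach to Holmgren's theorem \cite{Treves}. With $\lambda=t_1^{-1/2}$ and Fourier coefficients $\hat Z(t,l)$, put
\[
\|Z\|_*=\int_0^{t_1}\sum_{l\in\mathbb Z^{d-1}}|\hat Z(t,l)|\,\e^{-\lambda t|l|}\intd t<\infty .
\]
In this norm $\partial_{z_i}I$ is bounded by $1/\lambda$, and $I^j$ is bounded by $t_1^j/j!$. Multiplication by $R$ is bounded by $\sum_l|\hat R(l)|\e^{\sqrt{t_1}|l|}$. For small $t_1$, this sum is at most a constant times the supremum of $|R|$ in the strip. So (\ref{Volterra}) implies
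\[
\|Z\|_*\le\sum_{j\ge1}\big(c\sqrt{t_1}\big)^j\,\|Z\|_* .
\]
For small $\varepsilon$ this forces $Z=0$ on $[0,t_1)$, which is the contradiction sought in Step 1.
\end{proof}

\subsection{Generic media}

The interface in Proposition \ref{interface} can be made invisible to any given number of derivatives. A compactness argument then passes its rigidity on to most smooth media.

\begin{lemma}\label{generic}
Let $B$ be a ball with $\overline B\subset\Omega$. Under the hypotheses of Theorem \ref{main}, a residual set of media in $\mathcal M$ are rigid in $B$, and are also asymmetric in $B$ whenever $h\neq0$ on $\overline B$.
\end{lemma}

\begin{proof}
The functions $\phi$ and $h$ depend continuously on $\sigma$ and do not depend on $\nu$. In classes (a) and (b) we may therefore use $(\sigma,m)$ as coordinates on $\mathcal M$.

\emph{Rigidity.} Let $(\varphi_j)$ be dense in $L^1(\R;L^2(B))$. Let $\mathcal F_j$ be the set of triples for which (\ref{system}) has a real solution that vanishes for $t<0$, has $W$ and $w$ of norm at most one, and satisfies $\langle W,\varphi_j\rangle\ge1$. A triple is rigid exactly when it lies in no $\mathcal F_j$. By weak-$*$ compactness, $\mathcal F_j$ is closed under convergence of $\sigma$ in $C^1(\overline B)$ and of $m,h$ in $C(\overline B)$. It remains to show that the media outside $\mathcal F_j$ are dense.

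Fix a medium and an integer $k\ge2$. Approximate $\sigma$ and $m$ in $C^k(\overline\Omega)$ by polynomials, which we call $\sigma$ and $m_0$. The new $\phi$ is analytic in $\Omega$. Since $\chi$ is analytic, so is $h$. Choose a torus $\Sigma$ in $B\cap\{h\neq0\}$ and an even $K>k$. Modify $m_0$ near $\Sigma$ as in Proposition \ref{interface}, using a smooth cutoff. For small $\eta$ the modification is small in $C^k$. The resulting triple is rigid, so it lies outside the closed set $\mathcal F_j$. Sufficiently close smooth approximations also lie outside $\mathcal F_j$. This proves density in classes (a) and (b).

In class (c), take $\Omega=(0,1)$. Before smoothing, the construction gives a medium with $\nu$ close to $1$ in $C^k$. It is rigid in every interval that contains $\Sigma$ and has its closure in $\Omega$. The change of variable $x\mapsto\int_0^x\nu/\int_0^1\nu$ is close to the identity, and it keeps $\Sigma$ in $B$ if $\Sigma$ was chosen near the centre. It makes $\nu$ a constant close to one. Replacing this constant by one only rescales $t$ in (\ref{system}). We obtain a nearby medium with $\nu=1$ that is rigid in $B$, and we smooth it as before.

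\emph{Asymmetry.} We may assume $d\ge2$, and we work in the open set of media with $h\neq0$ on $\overline B$. A solution of (\ref{Killing}) is a Killing field of the metric $|h|\sigma^{-1}$. Such a field is determined by its first order jet at the centre of $B$, through linear ordinary differential equations along rays whose coefficients depend continuously on the metric. Normalizing this jet, we see that the media admitting a nonzero solution form a relatively closed set.

This set has no interior. For fixed $\sigma$, the Killing fields form a finite-dimensional space $\mathfrak k$ that does not depend on $m$. Choose successively distinct points $x_i$ and covectors $\xi_i$ so that the functionals $Y\mapsto\xi_i(Y(x_i))$ form a basis of the dual of $\mathfrak k$. Let $\psi$ be smooth with $\mathrm d\psi(x_i)=\xi_i$. If $m$ is replaced by $m\e^{\eta\psi}$, the second condition in (\ref{Killing}) becomes
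\[
m^{-1}\nabla\cdot(mY)+\eta\,Y\psi=0 .
\]
Evaluation at the points $x_i$ gives a linear system on $\mathfrak k$ whose determinant is a nonzero polynomial in $\eta$. So $Y=0$ for all but finitely many $\eta$.
\end{proof}

\subsection{The medium outside the window}

The last ingredient is the solution of the inverse boundary problem for the wave equation, by the boundary control method \cite{BelishevKurylev,KKL} and Tataru's unique continuation theorem \cite{Tataru}. We use the scalar case of \cite[Theorem 1.1]{KOP}; for intervals it is classical, see \cite[Chapter 1]{KKL}.

\begin{quote}
Let $(M,g)$ and $(\tilde M,\tilde g)$ be smooth compact connected Riemannian manifolds with boundary, carrying smooth real potentials $q$ and $\tilde q$. Suppose that their boundaries share a nonempty open set $\Gamma$. Suppose also that the Dirichlet-to-Neumann maps of $\partial_t^2-\Delta_g+q$ and $\partial_t^2-\Delta_{\tilde g}+\tilde q$, with data supported and measured on $(0,\infty)\times\Gamma$, are equal. Then there is an isometry $\Phi:M\to\tilde M$ that fixes $\Gamma$ pointwise and satisfies $\tilde q\circ\Phi=q$.
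\end{quote}

\begin{proof}[Proof of Theorem \ref{main}]
Let $\mathcal G$ be the intersection of the sets in Lemma \ref{generic} over all balls with rational centre and radius. Given $\omega$, choose such a ball with $\overline B\subset\omega\cap\{h\neq0\}$. By Lemma \ref{local}, $\tilde\sigma=\kappa\sigma$ in $B$. Divide $\tilde\sigma$ by $\kappa$, which does not change the data. Lemma \ref{waves} then gives (\ref{cos}). By Duhamel's formula, a smooth source supported in a compact subset of $B$ produces the same wave in $B$ in both samples.

Let $B_0$ be a smaller concentric ball, and let $M$ and $\tilde M$ be the closed samples with $B_0$ removed. They are connected if $d\ge2$. If $d=1$, we treat the two components separately. Take a solution of $(\partial_t^2+A)U=0$ in $M$ that is at rest for small $t$, has smooth Dirichlet data on $\partial B_0$, and vanishes on $\partial\Omega$. Extend it smoothly into $B_0$. The extension is the wave produced by a source supported in $\overline{B_0}$. In the second sample, the same source produces a wave with the same Cauchy data on $\partial B_0$. The Dirichlet-to-Neumann maps on $\Gamma=\partial B_0$ are therefore equal.

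Write $m\intd x=\theta^2\intd\mathrm{vol}_g$ with $\theta>0$. Then $\theta A\theta^{-1}=-\Delta_g+q$ with $q=\Delta_g\theta/\theta$, and $\theta=\tilde\theta$ in $B$. The quoted theorem provides an isometry $\Phi:M\to\tilde M$. It fixes $\partial B_0$ and the normal geodesics leaving it, so it is the identity near $\partial B_0$. Extend it by the identity to $B_0$.

The functions $\theta$ and $\tilde\theta\circ\Phi$ are annihilated by $-\Delta_g+q$ and agree in $B_0$. By unique continuation they are equal. Thus $\Phi$ transports both $g$ and $m\intd x$, and hence also $\sigma=mg^{-1}$. In the same way $\tilde\phi\circ\Phi=\phi$. Since $\nu=m/\varrho'(\phi)$, we obtain (\ref{gauge}).

The constant $\kappa$ is fixed by the Riemannian volumes of the two original samples, so it does not depend on the choice of $B$. The admissible balls cover a dense subset of $\omega$. After the rescaling we therefore have $\tilde g=g$ throughout $\omega$. Now $\Phi|_\omega$ and the identity are isometric embeddings of the connected set $\omega$ that agree on a ball, so they coincide.

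If both media are of type (b), then $\Phi$ is conformal for the Euclidean metric. It is holomorphic if $d=2$, and a M\"obius map if $d\ge3$ by Liouville's theorem. Being the identity on a ball, it is the identity. If both are of type (c), then $\Phi$ preserves length, with the same conclusion.
\end{proof}

\subsection{Minimum distance estimator}

Uniqueness gives a consistent estimator once the medium is confined to a compact class.

\begin{corollary}
In the setting of Theorem \ref{main}, let $\mathcal K$ be a compact subset of class (b) or (c), normalized by $\int_\Omega\sigma=1$. Suppose that the true medium lies in $\mathcal K\cap\mathcal G$. There is an estimator, based on $n$ independent samples of the Gaussian field $\phi+V^{-1/2}\zeta$ in $\omega$ with $V$ known, that converges almost surely in $C^\infty(\overline\Omega)$ to the true medium as $n\to\infty$.
\end{corollary}

\begin{proof}
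Fix a countable dense set of test functions in $C_c^\infty(\omega)$. The means and covariances of the tested field form a point of $\R^{\mathbb N}$, which we equip with a product metric. By (\ref{defs})--(\ref{Lyap}), this point depends continuously on the medium. Choose a medium in $\mathcal K$ whose point is nearest to the empirical one. By the strong law of large numbers, almost surely every limit point of these estimators has the true snapshot data. By Theorem \ref{main} it is the true medium, and compactness gives convergence.
\end{proof}

\section{Discussion}

For generic smooth media, long-range correlations are both necessary and sufficient for identifying a sample from local snapshots. Without them, the capacity outside the window is invisible under every stationary drive. With them, one drive and any window suffice. This gives a precise form to the idea of \cite{Pulkkinen} that local fluctuations of a non-equilibrium system carry global information.

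The theorem also bears on the estimation of fields that evolve in time. The covariance operator of $\zeta$ at time lag $t\ge0$ is $\e^{-tA}(\chi(\phi)+C)$. Under the hypotheses of Theorem \ref{main}, unordered snapshots of the window determine this operator on the whole sample, up to the transformations (\ref{gauge}). They therefore determine the law of the Gaussian fluctuation process, and with it the optimal estimators of the field at other places and times.

The result has three limitations. First, it concerns the macroscopic covariance (\ref{cov}), which we have not derived from a lattice model. It also requires smooth coefficients, so the heavy-tailed media of \cite{Pulkkinen} are not covered. Second, genericity is meant in the sense of category. We do not know whether there are any exceptional media, or whether the conclusion holds almost surely for a given model of disorder. Some new argument would be needed when $S$ is constant, since then $C=SA^{-1}/2$ and the data reduce to the static Green function of Calder\'on's problem. Third, the proof gives no rate of convergence. A quantitative form of Proposition \ref{interface} would be a first step towards finding how many snapshots are needed to see a given distance beyond the window.

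\end{document}
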